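# Polynomial Capacity Slack Brings Affinity-Only Reachability in Serverless Function Scheduling from PSPACE down to NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the serverless scheduling language aAPP, a policy can make the allocation of a function depend on which functions a worker already hosts. Deciding whether a function can reach a worker is PSPACE-complete even without anti-affinity. We ask how much of this hardness depends on the exact capacities.

We consider affinity-only policies over $n$ functions, with positive occupancies and integer percentage thresholds. For every fixed $\varepsilon>0$, any run that reaches the target can be replaced, on the target worker, by a run that has a polynomial-size grammar and exceeds the capacities and concurrency limits by at most a factor $n^\varepsilon$. Hence, distinguishing "reachable" from "unreachable even with slack $n^\varepsilon$" is in NP. It is NP-complete for all small enough $\varepsilon$. Polynomial slack is necessary: with slack $n^{o(1)}$, polynomial-size grammars need not exist, and the problem is outside NP unless the nondeterministic exponential time hypothesis fails. The upper bound also covers the approximation of the black and AND/OR pebbling prices.

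## 1 Introduction

A Functions-as-a-Service platform decides which worker executes each function invocation. The language aAPP of De Palma, Giallorenzo, Mauro, Trentin, and Zavattaro [9] lets users constrain this decision. A policy can bound the load of the chosen worker, require some functions to be running there (*affinity*), and require others to be absent (*anti-affinity*). Two basic verification questions are whether a function can ever run on a given worker (*reachability*) and whether two functions can meet there (*co-occurrence*).

Both problems take linear time without affinity and are PSPACE-complete for the whole language [9]. For the *positively-polarised* fragment, which has affinity but no anti-affinity, that paper leaves a gap between NP and PSPACE. Giallorenzo, Mauro, and Zavattaro [12] later encoded black pebbling in the corresponding fragment of Kubernetes. Their encoding also works in aAPP, so the exact problem is PSPACE-complete.

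The two PSPACE-hardness proofs differ in one respect. The proof with anti-affinity works on arbitrarily large workers, while the proof by pebbling needs a carefully chosen capacity. Occupancies are estimates and workers get resized, so it is natural to ask what happens when the capacities are only approximate. The analogous question for pebbling has been studied since Chan, Lauria, Nordström, and Vinyals [6]. There, PSPACE-hardness survives an additive error of $n^{1/3-\varepsilon}$ [10], and one might expect it to survive polynomial factors too, as it does for other problems [8].

*Contributions.* We show that it does not, unless NP = PSPACE. Reachability *with slack* $c$ asks to accept when the target is reachable, and to reject when it remains unreachable after multiplying capacities and concurrency limits by $c$ (Sec. 2). We assume positive occupancies and, as in the grammar of aAPP, integer percentages.

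Our main tool is a compression theorem for monotone derivations (Sec. 3). A derivation of any length that keeps at most $k$ of $n$ facts at a time can be replaced by a polynomial-size program with subroutines that keeps $O(n^\varepsilon k)$ facts. It follows that positively-polarised reachability and co-occurrence with slack $n^\varepsilon$ are in NP for every fixed $\varepsilon>0$. For small $\varepsilon$ they are NP-complete (Sec. 4).

We then show that $n^\varepsilon$ cannot be lowered to any $n^{o(1)}$ (Sec. 5). This is unconditional for the size of the grammars, and relies on the nondeterministic exponential time hypothesis for membership in NP.

## 2 Positively-Polarised aAPP and Capacity Slack

We recall the semantics of [9, App. A]. There are finitely many workers, each with a memory capacity. Each function $f$ has a tag and an integer occupancy $\mathit{mem}(f)\ge1$. The policy maps the tag to a list of *blocks*, which we call the blocks of $f$. A block lists candidate workers and carries:

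- a set $A$ of affine tags;
- a `capacity_used` percentage $\pi\in\{1,\dots,100\}$;
- a `max_concurrent_invocations` bound $\tau\in\mathbb N\cup\{\infty\}$, which we call its *limit*.

Percentages above 100 act as 100, and blocks with percentage 0 are never usable. Numbers may be written in binary.

A candidate worker with capacity $M$ that hosts the multiset of functions $\sigma$ is *valid* for $f$ and the block if

$$\text{every tag of }A\text{ occurs in }\sigma,\qquad \mathit{mem}(\sigma)+\mathit{mem}(f)\le \tfrac{\pi}{100}M,\qquad |\sigma|+1\le\tau. \tag{1}$$

An invocation goes to a valid worker of the first block that has one, chosen by the block's strategy. It fails if no block has a valid worker. Any function can be invoked, and any running instance can terminate, at any time.

Validity only inspects one worker, which suggests the following model.

**Definition 1 (System).** A *system* $S$ consists of $n$ functions with their tags, occupancies, and blocks $(A,\pi,\tau)$, a capacity $M$, an initial state of occupancy at most $M$, and a *goal* $Z$ of one or two functions. States are multisets of functions. The move $\mathit{start}(f,b)$ adds an instance of $f$, provided that $b$ is a block of $f$ satisfying (1). The move $\mathit{done}(f)$ removes an instance of $f$. A *witness* is a word of moves that is executable from the initial state and ends in a state containing $Z$.

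An instance of reachability or co-occurrence with target worker $w$ yields a system: keep the capacity and the state of $w$, and the blocks that have $w$ as a candidate. The saturation argument of [9, Lemma 1] shows that nothing is lost.

**Lemma 1.** *The instance is positive if and only if its system has a witness.*

*Proof.* The moves that a platform run performs on $w$ form a run of the system. Conversely, suppose that $\mathit{start}(f,b)$ is executable in the state of $w$, and invoke $f$ repeatedly. As long as the invocations go to other workers, $w$ remains valid, so none of them fails. Each one consumes part of the finite memory of the other workers. Hence one of them eventually goes to $w$. Terminations are simulated directly. ∎

Replacing each state of a witness by its underlying set, and deleting the moves that no longer change the state, gives a witness. Thus duplicate instances never help, and we assume that the initial state is a set.

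For $c\ge1$, let $cS$ be the system $S$ with $M$ and all limits multiplied by $c$.

**Definition 2 (Reachability with slack).** For a function $g\ge1$, the promise problem $\mathsf{Gap}_g$ takes a system $S$ with $n$ functions. The answer is *yes* if $S$ has a witness, and *no* if $g(n)S$ has none. The problem is *in NP* if some NP language contains all yes-instances and none of the no-instances.

We describe long witnesses by *grammars*, meaning acyclic context-free grammars with one rule per nonterminal. Such a grammar generates exactly one word. Its *size* is the total length of its right-hand sides.

Our lower bounds use two special kinds of systems. In both, each function has its own tag and occupancy 1, all percentages are 100, the affinity relation is acyclic, the initial state is empty, and the goal is one function.

- In a *pebbling system*, all limits are infinite.
- In a *gated system*, $M=n$. A function with a finite limit is called *gated*. It has a single block, no affinity, and a limit between 1 and $n$.

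These lower bounds carry over to co-occurrence by adding an unconstrained function to the goal.

## 3 Compressing Monotone Runs

In this section we retain one property of affinity: a step that is possible from a set of facts is possible from every superset, and it does not consume those facts.

Let $V$ be a set of at most $n$ elements with weights $\mu(v)\ge1$. A *chain* is a sequence $D=(D_0,\dots,D_T)$ of subsets of $V$. Its *width* is $\max_t\mu(D_t)$. The *span* of a segment $[a,b]$ is $D[a,b]=D_a\cup\dots\cup D_b$, and the span of the chain is $D[0,T]$.

A *program* over $D$ is a finite set of *routines* with an acyclic call relation. A routine $X\vdash v$ has an input $X\subseteq V$ and an output $v\in V$. There are two kinds.

- A *step* is a routine $D_{t-1}\vdash v$ with $v\in D_t$. Its cost is 0.
- A *composite* routine $X\vdash v$ calls, in order, routines $R_1,\dots,R_j$ with outputs $v_1,\dots,v_j$, where $0\le j\le n+1$. The input of $R_i$ is contained in $X\cup\{v_1,\dots,v_{i-1}\}$, and $v\in X\cup\{v_1,\dots,v_j\}$. Its cost is $\max_i\big(\mu(\{v_1,\dots,v_{i-1}\})+\mathrm{cost}(R_i)\big)$, or 0 if $j=0$.

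A routine *holds* the outputs of its earlier calls while it makes the next one. The cost is thus the largest total weight held along a path of nested calls. To *fetch* a set is to call a routine for each of its elements in turn. The size of a program is its number of routines, and its cost is the largest cost of a routine. A program is *complete* if it has a routine $D_0\vdash v$ for each $v$ in the span.

We often use *substitution*. Take a program of cost $f$ over a chain $E$, and add a set $H$ to all inputs. Then replace each step $E_{t-1}\vdash v$ by a routine $H\cup E_{t-1}\vdash v$ over $D$ of cost at most $f'$. Call paths concatenate, so the resulting routines over $D$ have cost at most $f+f'$.

**Theorem 1 (Compression).** *For every $\eta>0$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$. Every chain over at most $n$ elements, with weights at least 1 and width at most $k\le n^3$, has a complete program of cost at most $n^\eta k$ and size at most $n^C$.*

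Neither bound depends on the length $T$. The proof reduces a chain to chains of much smaller width and chains of much smaller span.

We first split the chain recursively. In each segment, the sets at the cut points will be almost covered by the span of the first piece.

**Lemma 2.** *Let $D$ have width at most $k$, with $k>0$ and $T\ge1$, and let $0<\beta<1$. There is an ordered tree of segments with root $[0,T]$ and at most $L=\lfloor(\ln n)/\beta\rfloor+3$ levels, whose leaves have length 1, with the following property. Every other node $[a,b]$ is divided into its children by points $a=t_0<t_1<\dots<t_J<t_{J+1}=b$, with $J\ge1$, such that*

$$\mu\big(D_{t_i}\setminus D[a,t_1]\big)\le3\beta k\qquad(1\le i\le J). \tag{2}$$

*Proof.* We build the tree from the root. Each node carries a mass function $p:V\to[1,\infty)$, and the root carries $p\equiv1$.

Consider a node $[a,b]$ with $b\ge a+2$, and let $W=D[a+1,b-1]$. If $W$ is empty, cut at every interior point. Otherwise, define the potential

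$$\Phi=k\ln p(W)-\min_{a<t<b}\ \sum_{v\in D_t}\mu(v)\ln p(v).$$

It is non-negative, because $\mu(D_t)\le k$ and $1\le p(v)\le p(W)$ for $v\in W$.

Let $t_1$ be the first $t>a$ with $p(D[a+1,t])>(1-\beta)p(W)$. Then $t_1<b$, and the set $B=W\setminus D[a,t_1]$ satisfies $p(B)<\beta p(W)$. Let $t_2,\dots,t_J$ be all the points $t$ with $t_1<t<b$ and $\mu(D_t\cap B)\le3\beta k$. This gives (2). The first child inherits $p$. The other children inherit $p$ doubled on $B$.

We claim that every child whose potential is defined has potential at most $\Phi-\beta k$.

- For the first child, the interior sets have total mass at most $(1-\beta)p(W)$, and the minimum ranges over fewer points. The potential drops by at least $-k\ln(1-\beta)\ge\beta k$.
- For any other child, the interior sets have total mass at most $(1+\beta)p(W)$, so the first term grows by at most $\beta k$. Every interior point has $\mu(D_t\cap B)>3\beta k$, so the minimum grows by at least $3\beta k\ln2>2\beta k$.

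The potential of the root is at most $k\ln n$. Hence the nodes that have a potential lie at depth at most $(\ln n)/\beta$, and at most two more levels follow. ∎

The tree can have exponentially many nodes. The next lemma keeps the initial sets of a few nodes per level. Replaying these nodes regenerates all but a small part of the span of any other node of that level.

We say that $(m,k)$ *admits* $(f,N)$ if every chain over $V$ with at most $m$ elements in its span and width at most $k$ has a complete program of cost at most $f$ and size at most $N$.

**Lemma 3.** *Let $0<\beta,\gamma<1$, let $L$ be as in Lemma 2, and let $K=L/\gamma$. Suppose that $(m,3\beta k)$ admits $(f_1,N_1)$ and $(\gamma m,k)$ admits $(f_2,N_2)$, where $N_1,N_2\ge n$. Then $(m,k)$ admits*

$$\big(\,L(f_1+f_2+3k)+Kk,\ \ O(K^2N_1N_2)\,\big).$$

*Proof.* The case $T=0$ is trivial, so take the tree of Lemma 2. Scan each level from left to right. *Mark* a node if its span has more than $\gamma m$ elements outside the spans of the previously marked nodes of that level. Each level has at most $1/\gamma$ marked nodes, so there are at most $K$ in total.

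For $1\le e\le T$, define

$$H_e=D_0\cup\bigcup\{D_a : [a,b]\text{ is marked and }a<e\}.$$

*Claim.* For each $e$, there is a program of cost at most $L(f_1+f_2+3k)$ and size $O(KN_1N_2)$ that produces each $v\in D[0,e]$ from an input contained in $H_e$.

Fix $e$ and write $H=H_e$. Truncate the tree by deleting the nodes $[a,b]$ with $a\ge e$ and replacing each remaining right endpoint $b$ by $\min(b,e)$. The marks stay as they are. A *library* for a node $[a,b]$ provides, for each $v\in D[a,b]$, a routine with output $v$ and input contained in $H\cup D_a$. For a marked node, this input is contained in $H$.

We construct the libraries from the deepest level upwards. Within a level, we treat the marked nodes first. Let $g$ bound the cost of the libraries of the level below.

*Leaves.* A leaf has a library of cost 0, made of steps and of composite routines with no calls.

*Marked internal nodes.* Let $I_0,\dots,I_J$ be the remaining children, with left endpoints $a=t_0,\dots,t_J$. If $J=0$, use the library of $I_0$.

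Otherwise $I_0=[a,t_1]$ is not truncated. Let $A=D[a,t_1]$. Since $D_a\subseteq H$, the library of $I_0$ produces every element of $A$ from $H$. The sets $E_i=D_{t_i}\setminus A$, for $1\le i\le J$, form a chain $E$ that begins with $E_1=\emptyset$. By (2), its width is at most $3\beta k$.

For $i\ge1$ and $v$ in the span of $I_i$, define the *bridge* $H\cup E_i\vdash v$. It fetches $D_{t_i}\cap A$ from the library of $I_0$. At that point all of $D_{t_i}$ is available, and it calls the routine for $v$ in the library of $I_i$. A bridge costs at most $k+g$.

Since $E_{i+1}$ lies in the span of $I_i$, bridges implement the steps of $E$. Substitute them into a complete program for $E$. This produces every element of every $E_i$ from $H$, at cost at most $f_1+k+g$. To produce an element $v\notin A$ of the span of $I_i$, fetch $E_i$ in this way and call the bridge for $v$. The library costs at most $g+f_1+2k$.

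*Unmarked internal nodes.* Let $[a,b]$ be the node, and let $U$ be the union of the spans of the marked nodes that precede it on its level. Those nodes end at or before $a<e$, so they are not truncated. Their libraries produce every element of $U$ from $H$, at cost at most $g+f_1+2k$.

The chain $(D_t\setminus U)_{a\le t\le b}$ has at most $\gamma m$ elements in its span. We implement its step from $D_{t-1}\setminus U$ to $v$ by fetching $D_{t-1}\cap U$ and calling the step $D_{t-1}\vdash v$. Substitution into a complete program for this chain produces the elements outside $U$. The library costs at most $g+f_1+f_2+3k$.

Each level adds at most $f_1+f_2+3k$, so the library of the root has the claimed cost. Its inputs lie in $H$ because $D_0\subseteq H$.

For the size, keep only the routines that the library of the root uses. A marked node contributes $O(N_1)$ routines of its own, including at most $N_1+n$ bridges. It therefore calls the libraries of $O(N_1)$ children. An unmarked node contributes $O(N_2)$ routines, and *the only other libraries it calls are those of marked nodes*. Hence only $O(KN_1)$ unmarked nodes are used, and the size is $O(KN_1N_2)$. This proves the claim.

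It remains to obtain the sets $H_e$. Let $e_1<\dots<e_j$ be the positive left endpoints of the marked nodes, and let $e_{j+1}=T$. Then $H_{e_i}=D_0\cup D_{e_1}\cup\dots\cup D_{e_{i-1}}$. The routine $D_0\vdash v$ fetches the missing elements of $D_{e_1},\dots,D_{e_j}$ in this order, using the claim with $e=e_i$ for $D_{e_i}$. It then produces $v$ by the claim with $e=T$. This routine holds weight at most $Kk$, and we have used at most $K+1$ programs from the claim. ∎

*Proof of Theorem 1.* We may assume $\eta\le1$. Set

$$\kappa=\lceil4/\eta\rceil,\qquad\gamma=n^{-1/\kappa},\qquad\rho=n^{1/\kappa^2},\qquad\beta=\frac1{3\rho}.$$

Then $L=\Theta(\rho\log n)$. Apply Lemma 3 recursively to the pairs $(\gamma^in,\rho^{-j}k)$. If $i>\kappa$ or $j>3\kappa^2$, one component is below 1. The span is then empty, so the pair admits $(0,n)$.

Let $R(i,j)$ be the resulting cost bound divided by $\rho^{-j}k$. It vanishes in the base cases, and otherwise

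$$R(i,j)\le\frac L\rho\,R(i,j+1)+L\,R(i+1,j)+\frac{4L}\gamma .$$

Unfolding $R(0,0)$ gives a number of terms that depends only on $\kappa$. Each term is at most

$$(L/\rho)^{3\kappa^2}\,L^{\kappa}\,\frac{4L}{\gamma}=n^{2/\kappa+1/\kappa^2}(\log n)^{O(\kappa^2)}.$$

Since $2/\kappa+1/\kappa^2<\eta$, we have $R(0,0)\le n^\eta$ for large $n$.

The recursion tree is binary and has at most $\binom{3\kappa^2+\kappa+2}{\kappa+1}$ leaves. Each leaf contributes a factor $n$ to the size, and each internal node a factor $O(K^2)\le n^5$. Thus we can take $C=\kappa^{O(\kappa)}$. ∎

## 4 Reachability and Co-Occurrence with Polynomial Slack

Theorem 1 bounds the peak load. A block with a small limit needs more: the load must be small at the moment when that block is used. We achieve this by applying the theorem separately at a constant number of scales.

**Theorem 2.** *For every $\varepsilon>0$ there is $C'$ such that, if a system $S$ with $n$ functions has a witness, then $n^\varepsilon S$ has a witness generated by a grammar of size $O_\varepsilon(n^{C'})$. Moreover, $\mathsf{Gap}_{n^\varepsilon}$ is in NP.*

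*Proof.* By decreasing $\varepsilon$, we may assume that it is rational and at most 1. We may also assume that $n$ is large, since some witness has at most $2^n$ moves.

Take a witness whose states are sets $D_0,\dots,D_T$, and append terminations so that $D_T=Z$. Let $\eta=\varepsilon/3$, $r=\lceil n^\eta\rceil$, $s=\lceil1/\eta\rceil$, and $k_i=r^i$. Then $k_1\ge2$ and $n\le k_s\le n^3/2$.

*Scales.* For $1\le i\le s$, call $[a,b]$ an *$i$-segment* if $|D_a|,|D_b|\le k_i$ and every start move in it produces a state with at least $k_{i-1}$ elements. The states of an $i$-segment that have at most $k_i$ elements form a chain. Under the weights

$$\mu_i(f)=1+k_i\,\mathit{mem}(f)/M,$$

this chain has width at most $2k_i$. Theorem 1 gives it a complete program of size at most $n^C$. Along any call path, this program holds at most $2n^\eta k_i$ functions, of total occupancy at most $2n^\eta M$.

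Consider a step of this program between consecutive members $D_t$ and $D_{t'}$ of the chain. If $t'=t+1$, it corresponds to a move of the witness. Otherwise, all intermediate states have more than $k_i$ elements, so $i<s$ and $[t,t']$ is an $(i+1)$-segment. In that case, replace the step by the routine with the same output that we construct recursively for $[t,t']$. The result has $n^{O(Cs)}$ routines.

*From routines to words.* We associate a word with each routine $X\vdash v$. Run from a state containing $X$, the word terminates only instances that it has started. Its net effect is to add one instance of $v$ if $v\notin X$, and nothing otherwise.

A step $D_t\vdash v$ becomes the original start move if $v\notin D_t$, and the empty word otherwise. A composite routine concatenates the words of its calls, skipping those whose output is in $X$ or was produced by an earlier call. It then terminates the instances so obtained, except the one of $v$. Each routine gives one grammar rule of length $O(n)$.

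*Phases.* The initial state may be large, so we cannot keep it throughout. Let $a_i$ be the first time at which $|D_t|\le k_i$, for $1\le i\le s$, and let $a_0=T$. Then $0=a_s\le\dots\le a_1\le a_0$.

Each non-trivial *phase* $[a_i,a_{i-1}]$ is an $i$-segment. For $i=1$ this holds because $k_0=1$. For $i\ge2$, the last move is a termination and all earlier states have more than $k_{i-1}$ elements.

Our word processes the phases in order. In each phase, it fetches the missing elements of $D_{a_{i-1}}$ and then terminates all functions outside that set. The final state is $Z$.

*Validity.* Consider a start move that comes from a step of the program of an $i$-segment, and let $(A,\pi,\tau)$ be its block. The current state contains the state from which the original witness made this move, so the affinity condition holds. The definition of an $i$-segment gives $\tau\ge k_{i-1}$.

After the move, the worker hosts the initial set of the phase, part of its final set, the functions held by at most one program of each scale $j\le i$, and the new instance. The number of instances is at most

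$$2k_i+\sum_{j\le i}2n^\eta k_j+1\ \le\ 7n^\eta k_i\ \le\ 7n^\eta r\,\tau\ \le\ n^\varepsilon\tau .$$

Their occupancy is at most $(3+2sn^\eta)M\le n^\varepsilon M/100\le n^\varepsilon\frac{\pi}{100}M$. Hence the word is a witness of $n^\varepsilon S$.

*Membership in NP.* Guess the grammar. A move is executable exactly when the state satisfies lower bounds on some function and tag counts, and upper bounds on its cardinality and occupancy. For each nonterminal, compute its net effect and the strongest bound it imposes on each of these linear forms. The bounds of a concatenation $uv$ are those of $u$, together with those of $v$ shifted by the effect of $u$. All numbers have polynomially many bits. We can therefore check in polynomial time that the generated word is a witness of $n^\varepsilon S$. ∎

For the lower bounds it is convenient to use limits. The next lemma replaces them by a single capacity, at the price of a constant factor in the slack.

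**Lemma 4.** *Given a gated system $S$ with $n$ functions and an integer $c\ge4$, one can construct, in time polynomial in $c$ and the size of $S$, a pebbling system $S'$ with at least $n$ and at most $O(c^2n^4)$ functions such that:*

1. *if $S$ has a witness, so does $S'$;*
2. *if $cS$ has no witness, neither does $\frac c4S'$.*

*Proof sketch* (full proof in Appendix A). We stack copies of $S$ in levels. At a level $h>n$, starting a function with limit $\tau$ requires reaching goals at level $h-\tau$. The room needed for those goals enforces the limit. ∎

**Theorem 3.** *There is $\delta>0$ such that $\mathsf{Gap}_{n^\varepsilon}$ is NP-complete for every $0<\varepsilon\le\delta$. Hardness holds already for pebbling systems.*

*Proof sketch* (full proof in Appendix B). Membership is Theorem 2. For hardness, gated functions commit to polynomial fingerprints of the prefixes of a truth assignment. The remaining functions evaluate a monotone circuit that checks the commitment. ∎

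### 4.1 On Pebbling and on the Expressiveness of Affinity

In the AND/OR pebble game on a DAG [17], a pebble can be placed on an AND vertex when all its predecessors are pebbled, and on an OR vertex when one is. Pebbles can be removed freely. The *price* is the least number of pebbles that suffices to pebble a target. The black pebble game is the case without OR vertices.

**Corollary 1.** *For every fixed $\varepsilon>0$, distinguishing price at most $k$ from price greater than $n^\varepsilon k$ on $n$-vertex DAGs is in NP, for both games. Neither problem is PSPACE-hard under polynomial-time many-one reductions, unless NP = PSPACE.*

*Proof.* Give each AND vertex one block, affine with all its predecessors. Give each OR vertex one block per predecessor. Apply Theorem 2 with capacity $k$. ∎

Theorem 2 also separates affinity from the full language. Both have PSPACE-complete reachability, so anti-affinity can be compiled into affinity and capacities in polynomial time. Unless NP = PSPACE, no such compilation keeps every unreachable target unreachable when its capacities and limits are multiplied by $n^\varepsilon$.

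## 5 Reachability and Co-Occurrence with Subpolynomial Slack

We now show that the exponent $C'$ of Theorem 2 must grow as $\varepsilon$ decreases. We build a system that enumerates $q^d$ words with $O_d(q^4)$ functions, and in which slack does not allow any word to be skipped.

Let $q$ be a prime, and identify $\mathbb F=\mathbb F_q$ with $\{0,\dots,q-1\}$. The *fingerprint* of $x\in\mathbb F^i$ at $\alpha\in\mathbb F$ is

$$P_x(\alpha)=\sum_{j=1}^ix_j\alpha^{j-1}.$$

Two distinct words of length $i$ have equal fingerprints at fewer than $i$ points. A *box* is a set $B=B_1\times\dots\times B_d\subseteq\mathbb F^d$. We write $\top$ for the box $\mathbb F^d$.

**Lemma 5.** *Let $c,d\ge1$ be integers with $(13c+d)^{d+1}\le q$, and let $\mathcal B$ be a family of boxes. One can construct, in time polynomial in $q$ and $|\mathcal B|$, a gated system $S$ with at least $q^4$ and at most $O(d(|\mathcal B|+1)q^4)$ functions such that:*

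1. *if $\mathcal B$ covers $\mathbb F^d$, then $S$ has a witness;*
2. *if $cS$ has a witness, then $\mathcal B$ covers $\mathbb F^d$;*
3. *every grammar for a witness of $cS$ has size at least $q^{d-1}-2$.*

*Proof.* Let $\ell_i=(13c+d)^i$ and $Q_i=\{0,\dots,\ell_i-1\}\subseteq\mathbb F$, for $0\le i\le d+1$. The functions have exactly the blocks listed below. Unless stated otherwise, $1\le i\le d$ and $a,\alpha,\alpha',y,y'$ range over $\mathbb F$.

- The functions $\mathit{digit}(i,a,j)$, for $1\le j\le\ell_i$, are gated with limit $4\ell_i$. They form the *bundle* $(i,a)$, of *level* $i$.
- For $B\in\mathcal B\cup\{\top\}$, the function $\mathit{hash}(B,0,\alpha,0,\alpha',0)$ has an unconstrained block. For each $a\in B_i$, the function $\mathit{hash}(B,i,\alpha,y+a\alpha^{i-1},\alpha',y'+a\alpha'^{\,i-1})$ has a block affine with $\mathit{hash}(B,i-1,\alpha,y,\alpha',y')$ and with the whole bundle $(i,a)$.
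- For $\alpha\in Q_i$, the function $\mathit{ok}(i,0,\alpha,y)$ has an unconstrained block. For each integer $0\le a<q$, the function $\mathit{ok}(i,a+1,\alpha,y)$ has a block affine with $\mathit{ok}(i,a,\alpha,y)$ and with $\mathit{link}(i,a,\alpha,y,\alpha')$ for all $\alpha'\in Q_{i+1}$.
- For $\alpha\in Q_i$ and $\alpha'\in Q_{i+1}$, the function $\mathit{link}(i,a,\alpha,y,\alpha')$ has one block for each $y'$. That block is affine with $\mathit{hash}(\top,i-1,\alpha,y,\alpha',y')$ and $\mathit{ok}(i+1,q,\alpha',y'+a\alpha'^{\,i-1})$.
- For $\alpha\in Q_{d+1}$, the function $\mathit{ok}(d+1,q,\alpha,y)$ has one block for each $B\in\mathcal B$, affine with $\mathit{hash}(B,d,\alpha,y,\alpha,y)$.
- The goal has a block affine with $\mathit{ok}(1,q,\alpha,0)$ for all $\alpha\in Q_1$.

We call $\alpha$ the *point* of a $\mathit{hash}$ or $\mathit{ok}$ function. Informally, $\mathit{ok}(i,a,\alpha,y)$ says that the current prefix has fingerprint $y$ at $\alpha$, and that all its extensions with next digit below $a$ are covered.

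*Item 1.* For $x\in\mathbb F^{i-1}$, we define a procedure $\mathrm{Check}(x)$. It assumes that the bundles of the digits of $x$ are present, and it adds $\mathit{ok}(i,q,\alpha,P_x(\alpha))$ for all $\alpha\in Q_i$.

If $i=d+1$, it uses the $\mathit{hash}$ functions of a box containing $x$. Otherwise, it starts the functions $\mathit{ok}(i,0,\alpha,P_x(\alpha))$. Then, for $a=0,\dots,q-1$, it starts the bundle $(i,a)$, runs $\mathrm{Check}(xa)$, and starts the required hashes, links, and functions $\mathit{ok}(i,a+1,\alpha,P_x(\alpha))$. It ends the iteration by terminating everything it has started except these last functions.

Just after a digit of level $i$ is started, the state has at most $\ell_j$ digits and $\ell_j$ functions $\mathit{ok}$ for each $j\le i$, and nothing else. The total is at most $4\ell_i$. Running Check on the empty word enables the goal.

*Windows.* Fix a witness of $cS$. For $0\le i\le d$, an *$i$-window* is a maximal factor of the witness that starts no digit of level at most $i$. The only 0-window is the whole witness. Let $\sigma_W$ be the state at the beginning of an $i$-window $W$. It is empty or follows the start of a digit of level at most $i$, so $|\sigma_W|\le4c\ell_i$.

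Every state of the run has at most $4c\ell_j$ digits of level $j$, because this bound holds after each start of such a digit. It therefore has at most $4c$ complete bundles of level $j$. Let $\mathcal L(W)\subseteq\mathbb F^i$ be the set of words whose bundles are all complete in $\sigma_W$. Then $|\mathcal L(W)|\le(4c)^i\le\ell_i$.

For $x\in\mathbb F^i$, call $\alpha$ *safe* for $(W,x)$ if both of the following hold:

- $\sigma_W$ has no $\mathit{hash}$ or $\mathit{ok}$ function with point $\alpha$;
- no $z\in\mathcal L(W)\setminus\{x\}$ has $P_z(\alpha)=P_x(\alpha)$.

At most $(4c+d)\ell_i$ points are unsafe. Safe points have the following property.

> (∗) If $\alpha$ is safe for $(W,x)$ and $\mathit{hash}(B,i,\alpha,P_x(\alpha),\alpha',y')$ is present during $W$, then $x\in\mathcal L(W)$, $x\in B_1\times\dots\times B_i$, and $y'=P_x(\alpha')$.

Indeed, this function and all the $\mathit{hash}$ functions that led to it were started within $W$. The bundles they used were already complete in $\sigma_W$. These bundles spell a word $z\in\mathcal L(W)\cap(B_1\times\dots\times B_i)$ with $P_z(\alpha)=P_x(\alpha)$ and $P_z(\alpha')=y'$. Safety gives $z=x$.

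Say that an $i$-window *certifies* $x\in\mathbb F^i$ if it starts $\mathit{ok}(i+1,q,\alpha,P_x(\alpha))$ for more than $(4c+d)\ell_i$ points $\alpha$. We show by induction on $i$ that every $x\in\mathbb F^i$ is certified by some $i$-window.

For $i=0$, this follows from the block of the goal and from $\ell_1>4c+d$.

Suppose that $W$ certifies $x\in\mathbb F^i$, with $i<d$, and let $a\in\mathbb F$. One of the certifying points $\alpha$ is safe. Since $\sigma_W$ has no $\mathit{ok}$ function with point $\alpha$, descending from $q$ shows that $\mathit{ok}(i+1,a+1,\alpha,P_x(\alpha))$ is started within $W$. Let $W'\subseteq W$ be the $(i+1)$-window that contains this move.

The move needs $\ell_{i+2}$ links, one for each $\alpha'\in Q_{i+2}$. All but at most $4c\ell_{i+1}$ of them were started within $W'$. By (∗), each such start used the block with $y'=P_x(\alpha')$, so $\mathit{ok}(i+2,q,\alpha',P_{xa}(\alpha'))$ was present. Again, all but at most $4c\ell_{i+1}$ of these functions were started within $W'$. At least $\ell_{i+2}-8c\ell_{i+1}=(5c+d)\ell_{i+1}$ points remain, so $W'$ certifies $xa$.

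*Item 2.* Let $x\in\mathbb F^d$, let $W$ be any $d$-window that certifies it, and choose a safe certifying point $\alpha$. The start of $\mathit{ok}(d+1,q,\alpha,P_x(\alpha))$ uses the $\mathit{hash}$ function of some $B\in\mathcal B$. By (∗), $x\in B$ and $x\in\mathcal L(W)$.

*Item 3.* We have just seen that a $d$-window $W$ certifies only words of $\mathcal L(W)$, of which there are at most $(4c)^d\le q$. Certification depends only on the word of moves in $W$. Hence at least $q^{d-1}$ distinct words occur as $d$-windows.

Apart from the first and the last, each $d$-window lies between two consecutive starts of digits. In the parse tree of a grammar, take the lowest node above both of these moves. The window is determined by the rule at that node and by the position of the child that contains the first move. A grammar of size $N$ thus yields at most $N+2$ distinct $d$-windows. ∎

The *nondeterministic exponential time hypothesis* (NETH, see [5]) states that, for some $\lambda>0$, unsatisfiability of 3-CNF formulas with $s$ variables cannot be recognised in nondeterministic time $O(2^{\lambda s})$.

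**Theorem 4.**

1. *For every $d\ge1$, there are gated systems $S$ with arbitrarily many functions $n$ such that $S$ has a witness, but every grammar for a witness of $n^{1/(6d+6)}S$ has size at least $n^{(d-1)/5}-2$. Hence no polynomial bounds the grammar size for any slack $n^{o(1)}$.*
2. *Assume NETH. If $1\le g(n)=n^{o(1)}$, then $\mathsf{Gap}_g$ is not in NP, even on pebbling systems.*

*Proof.* Fix $d$. For a large prime $q$, let $c=\lfloor q^{1/(d+1)}/14\rfloor$, so that Lemma 5 applies.

For item 1, take $\mathcal B=\{\top\}$. For large $q$ we have $n\le q^5$ and $c\ge n^{1/(6d+6)}$. Items 1 and 3 of Lemma 5 give the statement.

For item 2, let $\varphi$ be a 3-CNF formula with $s$ variables and $O(s^3)$ clauses. Split the variables into $d$ groups of size at most $\lceil s/d\rceil$. Choose a prime $q$ with $2^{\lceil s/d\rceil}\le q\le2^{\lceil s/d\rceil+1}$, and let the low-order bits of $x_i$ assign the variables of group $i$. The words $x\in\mathbb F^d$ that falsify a given clause form a box. These boxes cover $\mathbb F^d$ exactly when $\varphi$ is unsatisfiable.

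For large $s$, Lemmas 5 and 4 produce a pebbling system $S'$ with $n'\ge q$ functions in time $q^{O(1)}$, with an exponent independent of $d$. If $\varphi$ is unsatisfiable, $S'$ has a witness. Otherwise $\frac c4S'$ has none. Also, $c/4\ge g(n')$ for large $s$, because $g(n')=q^{o(1)}$.

An NP algorithm for $\mathsf{Gap}_g$ would therefore recognise unsatisfiability in nondeterministic time $O_d(2^{C_0s/d})$, for a constant $C_0$ independent of $d$. Since $d$ is arbitrary, this contradicts NETH. ∎

## 6 Related Work and Discussion

The closest works are [9], which defines the language and the two problems, and [12], which proves PSPACE-completeness with affinity and one capacity. Both treat exact capacities. We know of no earlier upper bound below PSPACE for affinity-only reachability with slack $n^\varepsilon$.

Computing the price exactly is PSPACE-complete for AND/OR pebbling [17] and for black pebbling [13]. Chan et al. [6] and Demaine and Liu [10] prove PSPACE-hardness of additive approximation for black pebbling. The former also recall a logarithmic-factor hardness result for the AND/OR game, obtained from hitting set. Corollary 1 bounds how far the PSPACE-hardness results can be pushed. Our lower bounds use several blocks per function and large affinity sets, so they make no claim about black pebbling.

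Grammars for runs are known in planning as macro plans. They have polynomial size for some restricted classes [14], while Bäckström and Jonsson [2] give limits on compact plan representations in general. Theorem 2 puts no restriction on the dependency graph. It relies on positive preconditions and slack instead.

Several ingredients of our proofs are classical. Recomputation from checkpoints goes back to Hopcroft, Paul, and Valiant [15] and to Bennett [3]. The cost of our routines resembles the blue pebbling cost of Jaser and Torán [16]. The doubling in Lemma 2 is a multiplicative-weights argument [18]. Lemma 4 adapts the use of subgraphs of graded price in [13] and the parallel copies of Carlson and Savage [4]. The count of windows in Lemma 5 adapts the usual count of distinct factors in a grammar [7].

Theorem 3 is included to complete the classification. Its proof goes through low-weight satisfying assignments of monotone circuits, a problem studied in [1, 11]. It uses Reed–Solomon fingerprints and a Johnson-type count. Marx [19] earlier used hashing to enforce consistency in such circuits.

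Theorem 2 also has a reading in terms of verification. If no small grammar passes its check, the policy is safe. If one does, it describes a violation on an enlarged worker. The exponents we obtain are far too large for this to be a practical method.

## 7 Conclusion and Future Work

We have shown that, under NETH, the slack needed to bring positively-polarised reachability and co-occurrence into NP is polynomial: every $n^\varepsilon$ suffices and no $n^{o(1)}$ does. The table compares this with the other fragments. Its last row follows from the reduction in [9, Theorem 3], which only needs the capacity to be large enough.

| | No slack | Slack $n^{o(1)}$ | Slack $n^\varepsilon$ |
|---|---|---|---|
| Without affinity | Linear [9] | Linear | Linear |
| Positively polarised | PSPACE-complete [12, 13] | **Not in NP, under NETH** | **In NP; NP-complete for $\varepsilon\le\delta$** |
| Full aAPP | PSPACE-complete [9] | PSPACE-complete | PSPACE-complete |

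Two quantitative questions remain. The best exponent in Theorem 2 lies between $\Omega(1/\varepsilon)$ and $(1/\varepsilon)^{O(1/\varepsilon)}$ as $\varepsilon\to0$. We also do not determine the largest slack for which the problem stays PSPACE-hard. A further direction is affinity across several workers, as in Kubernetes zones, where Lemma 1 no longer applies.

## A Proof of Lemma 4

Let $K=cn$. The system $S'$ consists of copies $S_{h,j}$ of $S$ with the limits removed, for *levels* $1\le h\le2n$ and for $0\le j\le K$.

In each copy of level $h>n$, every gated function $v$ with limit $\tau$ receives a *path* of new functions $v_0,\dots,v_K$, which count as part of that copy. The function $v_i$ is affine with the goal of $S_{h-\tau,i}$ and, if $i>0$, with $v_{i-1}$. The function $v$ becomes affine with $v_K$. The capacity of $S'$ is $3n$, and its goal is the goal of $S_{2n,0}$.

*Item 1.* We show by induction that the goal of a copy of level $h$ can be reached with at most $n+h$ instances. Follow a duplicate-free witness of $S$. This suffices for $h\le n$.

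For $h>n$, suppose that the witness starts a gated function with limit $\tau$. At most $\tau-1$ other functions of the copy are present. Walk along the path, keeping one of its functions while reaching the next required goal, and terminating the lower-level functions after each use. This needs at most $\tau+\max(n+h-\tau,2)=n+h$ instances.

*Item 2.* Suppose that $cS$ has no witness and that $\frac c4S'$ has one. Every state of the latter has fewer than $K$ instances. We prove the following claim by induction on $h$.

> If a copy of level $h$ is empty at time $t_0$ and its goal is present at time $t_1>t_0$, then at some time in $[t_0,t_1]$ this copy and the levels below $h$ together hold at least $c(h-n)$ instances.

For $h=2n$ this gives $K$ instances, which is a contradiction. The claim is trivial for $h\le n$. Let $h>n$, and suppose that it fails for some copy and some interval $[t_0,t_1]$.

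Consider a start, at a time $t\in(t_0,t_1]$, of a function $v$ of this copy that is gated in $S$ with limit $\tau$. Trace back the instances of $v_K,\dots,v_0$ that enabled it. We find a time $t'>t_0$ such that the path of $v$ is non-empty throughout $[t',t-1]$, and the goal of each $S_{h-\tau,i}$ is present at some time of that interval.

One of these $K+1$ copies is empty at time $t'$. By induction, at some time $t''\in[t',t-1]$ the levels below $h$ hold at least $c(h-\tau-n)$ instances. Since the claim fails for our copy, it holds fewer than $c\tau$ instances at time $t''$. Call $v$ *pending* during $[t'',t-1]$.

At each time in $[t_0,t_1]$, let the *shadow* be the set of functions of $S$ that are present in the copy or pending. A pending function has an instance on its own path. Hence the shadow has no more elements than the copy has instances.

The shadow is empty at $t_0$ and contains the goal at $t_1$. A non-gated function enters it only when the affine functions of one of its blocks are in it. A gated function with limit $\tau$ enters it only at one of its times $t''$, when the new shadow has fewer than $c\tau$ elements.

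We can therefore pass from each shadow to the next by moves of $cS$: first apply the effect, if any, of the actual move, and then start the newly pending functions. This gives a witness of $cS$, a contradiction. ∎

## B Proof of Theorem 3

Let $\varphi$ be a 3-CNF formula with $s$ variables and between 1 and $s$ clauses, where $s$ is large. Unused variables can be added to ensure this. Set

$$c=s,\qquad\Lambda=cs,\qquad\theta=\frac1{16\Lambda s},\qquad h=\frac{2\Lambda}\theta,$$

and choose a prime $q$ with $h^2s<q\le2h^2s$. We use the fingerprints of Sec. 5 over $\mathbb F=\mathbb F_q$.

*A monotone circuit.* The circuit has inputs $X(i,\alpha,y)$, for $1\le i\le s$ and $\alpha,y\in\mathbb F$. Let $Y$ be the set of true inputs. A binary word $z$ of length at most $s$ *passes* $\alpha$ if $X(i,\alpha,P_{z_1\dots z_i}(\alpha))\in Y$ for all $1\le i\le|z|$. The circuit accepts $Y$ if and only if:

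> for all $\alpha,\alpha'\in\mathbb F$ there is $y\in\mathbb F$ such that every clause of $\varphi$ is satisfied by some $z\in\{0,1\}^s$ that passes both $\alpha$ and $\alpha'$ and has $P_z(\alpha)=y$.

For fixed $\alpha$, $\alpha'$, and clause, the existence of $z$ is a reachability question in a layered graph. A vertex records the position, the two partial fingerprints, and whether the clause is already satisfied. Each edge is enabled by two inputs. Hence the condition has a monotone circuit of polynomial size.

If $z$ satisfies $\varphi$, the circuit accepts the $sq$ inputs that describe the prefixes of $z$.

Conversely, suppose that it accepts a set $Y$ with $|Y|\le\Lambda q$. Call a word *heavy* if it passes at least $\theta q$ points, and *light* otherwise. The empty word is heavy. There are fewer than $h$ heavy words of each length $i\ge1$. Otherwise, $h$ of them would require at least

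$$h\theta q-\binom h2s>2\Lambda q-q/2>\Lambda q$$

inputs of the form $X(i,\cdot,\cdot)$.

Thus there are at most $2hs$ light words all of whose proper prefixes are heavy. The number of pairs $(\alpha,\alpha')$ such that one of these words passes both points is at most $2hs\theta^2q^2=q^2/4$. The number of pairs such that two distinct heavy words of length $s$ have the same fingerprint at $\alpha$ is at most $\binom h2sq<q^2/2$.

Choose a pair of neither kind. Every word that passes both points is heavy, since otherwise its shortest light prefix would pass both. The words that the circuit finds for the different clauses are therefore heavy and share the fingerprint $y$ at $\alpha$. So they are all equal, and $\varphi$ is satisfiable.

*The system.* Each input becomes a gated function with limit $\tau=sq$. Each other gate becomes a bundle of $c\tau+1$ functions. A function of an AND gate has one block, affine with all the functions of all its operands. A function of an OR gate has one block per operand, affine with all the functions of that operand. The goal is affine with the whole bundle of the output gate. Call this gated system $S$.

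If $\varphi$ is satisfiable, start the $\tau$ true inputs, then the bundles of the true gates in topological order, and then the goal. This is a witness of $S$.

Now take a witness of $cS$, cut at the first start of the goal. Consider the state just after its last start of an input, or the initial state if there is no such start. This state has at most $c\tau$ instances. Its set $Y$ of inputs thus has size at most $c\tau=\Lambda q$, and no bundle is complete in it.

From then on, every input present belongs to $Y$, and every complete bundle contains a function started after that state. By induction on time, every gate function started after that state belongs to a gate that is true under $Y$. So the circuit accepts $Y$, and $\varphi$ is satisfiable.

Finally, Lemma 4 turns $S$ into a pebbling system $S'$ with $n'=s^{O(1)}$ functions. If $\varphi$ is satisfiable, $S'$ has a witness. Otherwise $\frac s4S'$ has none. Since $s/4\ge(n')^{\delta}$ for an absolute constant $\delta>0$ and all large $s$, the problem $\mathsf{Gap}_{n^\varepsilon}$ is NP-hard for every $0<\varepsilon\le\delta$. Membership in NP is Theorem 2. ∎
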